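# Equilibria That Are Best for Everyone on Parallel Links with Horizontal Queues

Claude

*Autonomous unpublished manuscript*

## Abstract

On parallel links with horizontal queues, a single population of drivers can have several Nash equilibria, which are ranked by their common latency. We ask whether several populations, with different access to the links, still agree on which equilibrium is best.

They do: if an equilibrium exists, then one equilibrium minimizes the latency of every link at once. This holds whenever the throughput of each link is a continuous function of its latency, and it allows population-specific access times. It extends to populations whose routes are the bases of a matroid. Every other family of inclusion-minimal routes gives a counterexample once populations confined to a single link are added.

For horizontal queues without access times, we compute the best equilibrium in polynomial time. In that setting the Non-Compliant First Stackelberg strategy remains optimal, provided the compliant flow may use every link. If compliant drivers keep the restrictions of their population, Stackelberg routing is NP-hard. With integer access times our algorithm is pseudo-polynomial, and deciding whether an equilibrium exists is NP-complete already on parallel links with triangular fundamental diagrams.

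## 1 Introduction

A congested road is slower than a free road and also carries less flow. Krichene, Reilly, Amin and Bayen [1] studied routing games with this property on parallel links. They showed that there can be multiple Nash equilibria, and that the best one can be computed in polynomial time. They then used it to construct an optimal Stackelberg strategy, called Non-Compliant First (NCF).

### 1.1 Several populations on the same links

In [1] all drivers face the same choice. They have the same latency at equilibrium, so they all rank the equilibria in the same way.

Now think of the links as bridges over a river. Drivers come from different places, need different times to reach each bridge, and may know only some of the bridges. An equilibrium then has one cost for each population, and there are exponentially many congestion patterns to consider. A jam on one bridge diverts traffic to the others, so the populations might disagree about where the jams should be.

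*Is the best Nash equilibrium best for everyone?*

The question matters for Stackelberg routing, where followers are assumed to play the best induced equilibrium. That assumption is harder to defend if some of them prefer another one.

### 1.2 Main results

- On parallel links, and more generally for matroid route sets, every instance with an equilibrium has a *least* equilibrium, which minimizes all link latencies simultaneously. Throughput need only be continuous in latency (Theorem 1).
- If the links are horizontal queues, this equilibrium can be computed in polynomial time without access times, and in pseudo-polynomial time with integer access times (Theorem 2).
- With access times, deciding whether an equilibrium exists is NP-complete on parallel links with triangular diagrams, even if each population has at most two links (Theorem 3).
- Any non-matroid route set, combined with populations whose routes are single links, can make the populations disagree and makes existence NP-hard (Theorem 4).
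- For horizontal queues and matroid route sets without access times, NCF is optimal if the leader may use every link (Theorem 5). If compliant drivers keep the route sets of their populations, it is NP-hard to decide whether any strategy induces an equilibrium (Theorem 6).

## 2 Related Work

Optimal Stackelberg routing on parallel links is NP-hard for non-decreasing latencies [2] and polynomial for horizontal queues [1]. Jebbari et al. [3] computed Stackelberg thresholds for horizontal queues. Bıyık et al. [4] extended the model to mixed autonomy and altruistic drivers. In these papers all selfish drivers choose among the same links and have the same latency. We know of no earlier treatment of the question above.

For non-decreasing latencies the equilibrium link latencies are unique, so the question does not arise. In that setting, Fujishige et al. [5] showed that matroids are exactly the structures in which reducing costs or demands never raises a link latency. Cominetti, Dose and Scarsini [6] studied monotonicity for several populations on parallel links. Our Corollary 1 is a counterpart of these results for latencies that are neither monotone nor single-valued.

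Several of our tools come from elsewhere. With constant throughput, our model is the stationary queueing model of Nesterov and de Palma [7], and the least equilibrium corresponds to the least Walrasian price vector under gross substitutes [8]. The proof of Theorem 1 follows the least-supersolution pattern of Tarski's theorem and uses a submodular potential, as in [9]. See [10] for related lattice methods. The network in Section 5.1, and the use of two oppositely perturbed copies of it, are due to Disser and Skutella [11], who build on Zadeh [12]. We convert that network into parallel links and use a single horizontal queue to search through its exponentially many breakpoints. Lemma 6 is a known property of non-matroids [13, 14].

## 3 The Model

### 3.1 Links

There are $N$ links. Link $n$ has a free-flow latency $a_n>0$ and a continuous *throughput function* $f_n:[a_n,\infty)\to\mathbb R_+$. It can carry flow $x_n\ge0$ at latency $\tau_n\ge a_n$ if

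$$x_n\le f_n(\tau_n),\qquad\text{with equality if }\tau_n>a_n. \tag{1}$$

In [1], the latency is $a_n$ in free flow and a decreasing function $l_n(x_n,1)$ in congestion. When this function has range $[a_n,\infty)$, its inverse is $f_n$, and (1) describes exactly the states allowed in [1].

We call a link a *horizontal queue* if $f_n$ is non-increasing. Condition (1) also covers other links. For example, the Greenshields diagram gives $f_n(\tau)=4c_n(a_n/\tau)(1-a_n/\tau)$, where $c_n$ is the capacity.

A triangular diagram gives $f_n(\tau)=c_n(a_n+h_n)/(\tau+h_n)$, where $h_n$ is the time a congestion wave takes to cross the link. All our negative results use only the case $h_n=a_n$:

$$f_n(\tau)=\frac{2a_nc_n}{a_n+\tau}. \tag{2}$$

We call such a link *standard*.

### 3.2 Populations

There are finitely many populations of non-atomic drivers. Population $i$ has a demand $r_i>0$, *access times* $d_{in}\ge0$, and a *route set* $\mathcal B_i$. The route set is a nonempty family of nonempty sets of links, none containing another. Access times are zero unless specified.

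Given a latency vector $\tau$, the cost of population $i$ and the total cost are

$$\lambda_i(\tau)=\min_{B\in\mathcal B_i}\sum_{n\in B}(d_{in}+\tau_n),\qquad V(\tau)=\sum_i r_i\lambda_i(\tau).$$

The instance is *parallel* if every route is a single link. It is a *matroid instance* if each $\mathcal B_i$ is the set of bases of a matroid. Parallel instances are matroid instances, and so are chains of parallel networks in series. A population is *captive* if its only route is one link.

An assignment $y$ divides each demand among the routes of its population. We write $x(y)$ for the resulting link flows. The assignment is *$\tau$-optimal* if it uses only routes attaining $\lambda_i(\tau)$.

**Definition 1.** A pair $(y,\tau)$ with $\tau\ge a$ is a *Nash equilibrium* if $y$ is $\tau$-optimal and $x(y)$ satisfies (1) on every link. It is a *least equilibrium* if $\tau\le\tau'$ for every Nash equilibrium $(y',\tau')$.

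Vector inequalities, minima $\wedge$ and maxima $\vee$ are componentwise. A least equilibrium minimizes every $\lambda_i$ among equilibria. In particular it minimizes the total cost, so it is a best Nash equilibrium in the sense of [1].

## 4 Nash Equilibria

In this section we prove that a matroid instance with an equilibrium has a least one, and we compute it. We start by dropping the equality in (1).

**Definition 2.** A vector $\tau\ge a$ is *sustainable* if some $\tau$-optimal assignment $y$ satisfies $x(y)\le f(\tau)$, where $f(\tau)=(f_n(\tau_n))_n$.

Every equilibrium latency vector is sustainable.

### 4.1 Characterization by directional derivatives

Let $\mathcal X(\tau)$ be the polytope of link flows of $\tau$-optimal assignments. Each $\lambda_i$ is a minimum of affine functions, so the one-sided derivative of $V$ in direction $\delta$ is

$$V'(\tau;\delta)=\min_{x\in\mathcal X(\tau)}x\cdot\delta .$$

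**Lemma 1.** *Let $\tau\ge a$, and consider the inequality*

$$V'(\tau;\delta)\le f(\tau)\cdot\delta. \tag{3}$$

*(i) $\tau$ is sustainable if and only if (3) holds for all $\delta\ge0$.*

*(ii) $\tau$ is an equilibrium latency vector if and only if (3) holds for all $\delta$ such that $\delta_n\ge0$ whenever $\tau_n=a_n$.*

*Proof.* In either case, let $\Delta$ be the stated cone of directions intersected with $[-1,1]^N$. The condition required of $x\in\mathcal X(\tau)$ is equivalent to $(x-f(\tau))\cdot\delta\le0$ for all $\delta\in\Delta$. By the minimax theorem,

$$\min_{x\in\mathcal X(\tau)}\max_{\delta\in\Delta}\,(x-f(\tau))\cdot\delta=\max_{\delta\in\Delta}\big(V'(\tau;\delta)-f(\tau)\cdot\delta\big).$$

Both claims follow. □

Next we recall two standard consequences of the greedy algorithm.

**Lemma 2.** *Consider a matroid on $E$ with rank function $\mathrm{rk}$ and weights $w\ge0$. Let $E_\theta=\{n:w_n\le\theta\}$.*

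*(i) A basis $B$ has minimum weight if and only if $|B\cap E_\theta|=\mathrm{rk}(E_\theta)$ for all $\theta$. In particular, the optimal bases depend only on the ordering of the weights, including ties.*

*(ii) The minimum weight $\mu(w)$ satisfies $\mu(w)+\mu(w')\le\mu(w\wedge w')+\mu(w\vee w')$.*

*Proof.* The weight of $B$ is $\int_0^\infty(\mathrm{rk}(E)-|B\cap E_\theta|)\,d\theta$. We always have $|B\cap E_\theta|\le \mathrm{rk}(E_\theta)$, and a greedy basis attains equality for all $\theta$. This proves (i) and gives

$$\mu(w)=\int_0^\infty(\mathrm{rk}(E)-\mathrm{rk}(E_\theta))\,d\theta .$$

The level sets of $w\wedge w'$ and $w\vee w'$ are the union and the intersection of those of $w$ and $w'$. So (ii) follows from submodularity of rank. □

Write $\delta_S$ for the vector equal to $\delta$ on $S$ and zero elsewhere. Let $\delta^+=\delta\vee0$ and $\delta^-=\delta\wedge0$.

**Lemma 3.** *In a matroid instance, the following hold.*

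*(i) If $a\le\tau\le\tau'$, $S=\{n:\tau_n<\tau'_n\}$ and $\delta\ge0$, then $V'(\tau;\delta)\le V'(\tau;\delta_S)+V'(\tau';\delta-\delta_S)$.*

*(ii) For $\tau\ge a$ and any $\delta$, we have $V'(\tau;\delta)\le V'(\tau;\delta^+)+V'(\tau;\delta^-)$.*

*Proof.* Lemma 2(ii) gives $V(P)+V(P')\le V(P\wedge P')+V(P\vee P')$ for $P,P'\ge0$.

For (i), take $P=\tau+\epsilon\delta$ and $P'=\tau'$. For small $\epsilon>0$,

$$P\wedge P'=\tau+\epsilon\delta_S,\qquad P\vee P'=\tau'+\epsilon(\delta-\delta_S).$$

Subtract $V(\tau)+V(\tau')$ from both sides, divide by $\epsilon$, and let $\epsilon\to0$. For (ii), argue in the same way with $P'=\tau$. □

### 4.2 Existence of a least Nash equilibrium

**Theorem 1.** *Consider a matroid instance with continuous throughput functions and arbitrary access times. If a sustainable vector exists, then there is a least sustainable vector $\tau^*$, and it is the latency vector of a Nash equilibrium. In particular, if the instance has an equilibrium, then it has a least equilibrium.*

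*Proof.* We first give a test for sustainability, and then apply it twice.

*Step 1: a test.* Let $\tau'$ be sustainable, let $a\le\tau\le\tau'$, and let $S=\{n:\tau_n<\tau'_n\}$. Suppose that (3) holds at $\tau$ for every $\delta\ge0$ supported on $S$. Since $f(\tau)$ and $f(\tau')$ agree outside $S$, Lemma 3(i) gives, for every $\delta\ge0$,

$$V'(\tau;\delta)\le f(\tau)\cdot\delta_S+f(\tau')\cdot(\delta-\delta_S)=f(\tau)\cdot\delta .$$

So $\tau$ is sustainable.

*Step 2: there is a least sustainable vector.* Let $\tau'$ and $\tau''$ be sustainable, let $\tau=\tau'\wedge\tau''$, and define $S$ as in Step 1. On $S$ we have $\tau=\tau''$. If $\delta\ge0$ is supported on $S$, Lemma 3(i) applied to the pair $\tau\le\tau''$ therefore gives

$$V'(\tau;\delta)\le V'(\tau'';\delta)\le f(\tau'')\cdot\delta=f(\tau)\cdot\delta .$$

By Step 1, $\tau'\wedge\tau''$ is sustainable.

The set of sustainable vectors is closed, because the set of assignments is compact and both route costs and $f$ are continuous. It is bounded below by $a$, so $\sum_n\tau_n$ attains its minimum on it at some $\tau^*$. For any sustainable $\tau'$, the vector $\tau^*\wedge\tau'$ is sustainable and must equal $\tau^*$. Hence $\tau^*\le\tau'$.

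*Step 3: $\tau^*$ is an equilibrium latency vector.* Let $\tau$ minimize

$$\Phi(\tau)=\sum_n\int_{a_n}^{\tau_n}f_n(u)\,du-V(\tau)$$

over the box $a\le\tau\le\tau^*$. First-order optimality gives (3) for every $\delta\ge0$ supported on $\{n:\tau_n<\tau_n^*\}$. By Step 1, $\tau$ is sustainable, so $\tau=\tau^*$.

Now let $\delta$ satisfy $\delta_n\ge0$ whenever $\tau^*_n=a_n$. The direction $\delta^-$ points into the box, so first-order optimality gives (3) at $\tau^*$ for $\delta^-$. Sustainability gives (3) for $\delta^+$. By Lemma 3(ii), (3) holds for $\delta$, and Lemma 1(ii) completes the proof. □

**Corollary 1.** *Suppose a matroid instance has an equilibrium. If demands are decreased, or throughput functions are increased pointwise with $a$ fixed, then it still has an equilibrium, and no coordinate of $\tau^*$ increases.*

*Proof.* The old vector $\tau^*$ remains sustainable. □

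### 4.3 Computing the least equilibrium for horizontal queues

In [1], the latency of the best equilibrium is the free-flow latency of some link. The next lemma extends this fact.

**Lemma 4.** *Consider a matroid instance with horizontal queues and access times in $\{0,1,\dots,D\}$. If $\tau^*$ exists, then each of its coordinates belongs to*

$$T=\{a_m+j:\ 1\le m\le N,\ j\in\mathbb Z,\ |j|\le ND\}.$$

*Proof.* Join links $n$ and $m$ by an edge if $d_{in}+\tau^*_n=d_{im}+\tau_m^*$ for some $i$. Suppose that $\tau^*_n>a_n$ throughout some connected component, and lower $\tau^*$ on that component by a small $\epsilon>0$.

For each population, all ties and all strict inequalities between the numbers $d_{in}+\tau_n^*$ are preserved. By Lemma 2(i), the optimal routes do not change. No throughput decreases, so the new vector is sustainable. This contradicts the minimality of $\tau^*$.

Every component therefore contains a link $m$ with $\tau_m^*=a_m$. Along an edge, $\tau^*$ changes by an integer of absolute value at most $D$. □

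For $c\in\mathbb R_+^N$, let $\Lambda(c)$ be the least equilibrium latency vector, if there is one, of the instance in which each $f_n$ is replaced by the constant $c_n$.

By Lemma 1(ii) and concavity of $V$, the equilibrium latency vectors of that instance are the minimizers of $c\cdot\tau-V(\tau)$ over $\tau\ge a$. This is the linear program

$$\begin{aligned}\text{minimize }\ &c\cdot\tau-\sum_ir_i\lambda_i\\ \text{subject to }\ &\tau\ge a,\qquad \lambda_i\le\sum_{n\in B}(d_{in}+\tau_n)\quad\text{for all } i \text{ and } B\in\mathcal B_i .\end{aligned}\tag{4}$$

Thus $\Lambda(c)$ exists exactly when (4) is bounded, and it is the optimal $\tau$ with smallest coordinate sum. By complementary slackness, any optimal dual solution is a corresponding equilibrium assignment.

For parallel instances, (4) is the dual of a transportation problem. For matroids given by independence oracles, the greedy algorithm separates its constraints in polynomial time. The ellipsoid method then finds $\Lambda(c)$ and an optimal dual solution in polynomial time [15].

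**Algorithm 1** Least Nash equilibrium

```
τ := a
repeat
    c := f(τ)
    if Λ(c) does not exist: return No-Equilibrium
    if Λ(c) = τ: return τ and an optimal dual solution of (4)
    τ := Λ(c)
```

**Theorem 2.** *Consider a matroid instance with horizontal queues, rational data, and access times in $\{0,\dots,D\}$. Assume the matroids have polynomial-time independence tests, and each $f_n$ maps rationals to rationals in polynomial time. Algorithm 1 finds a least equilibrium, or correctly reports that no equilibrium exists, in at most $N^2(2ND+1)$ iterations of polynomial time each. In particular, it runs in polynomial time when there are no access times.*

*Proof.* Let $\tau^0=a,\tau^1,\dots$ be the iterates. Clearly $\tau^0\le\tau^1$. If $\tau^{j-1}\le\tau^j$, then $f(\tau^{j})\le f(\tau^{j-1})$, and Corollary 1 gives $\tau^j\le\tau^{j+1}$ whenever the latter is defined. By Lemma 4, applied with constant throughputs, all iterates lie in $T^N$. So they have polynomial bit length, and there are at most $N|T|\le N^2(2ND+1)$ iterations.

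Suppose that $\tau^*$ exists and $\tau^j\le\tau^*$. Then $\tau^*$ is sustainable for the constant throughputs $f(\tau^j)\ge f(\tau^*)$. By Theorem 1, $\tau^{j+1}$ exists and is at most $\tau^*$. By induction, the algorithm does not report failure, and it returns a vector $\tau\le\tau^*$.

Finally, any returned pair is an equilibrium for the constant throughputs $f(\tau)$, and hence for the original instance. So $\tau=\tau^*$. □

## 5 Hardness with Access Times

In this section we show that, unless P = NP, the running time in Theorem 2 cannot be made polynomial in $\log D$.

**Theorem 3.** *For parallel instances with standard links and integer access times, deciding whether a Nash equilibrium exists is NP-complete, even if each population has at most two links. With at most three links per population, it is NP-hard to approximate the cost of the best equilibrium within a factor $2^N$, even on instances that have an equilibrium.*

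### 5.1 A counting network

Consider a directed graph with arc costs $\gamma_e$ and capacities $r_e$. An arc vector $g$ with $0\le g\le r$ is *compatible* with a node potential $\pi$ if, for every arc $e=(u,v)$,

$$\pi_u-\pi_v<\gamma_e\ \Rightarrow\ g_e=0,\qquad \pi_u-\pi_v>\gamma_e\ \Rightarrow\ g_e=r_e .$$

Let $w_1,\dots,w_p$ be positive, with $w_k>w_1+\dots+w_{k-1}$ for all $k$. The graph $G_0$ is a single arc $(s_0,t_0)$ of cost $0$ and capacity $1$. To obtain $G_k$ from $G_{k-1}$, add nodes $s_k,t_k$ and four arcs of capacity $2^{k-1}$:

- *straight* arcs $(s_k,s_{k-1})$ and $(t_{k-1},t_k)$, of cost $-w_k$;
- *cross* arcs $(s_k,t_{k-1})$ and $(s_{k-1},t_k)$, of cost $w_k$.

This is the gadget of [11] with its costs centered. Let $\nu_k^<(z)$ and $\nu_k^\le(z)$ count the vectors $\varepsilon\in\{\pm1\}^k$ for which $\sum_j\varepsilon_jw_j$ is less than $z$, respectively at most $z$.

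**Lemma 5.** *For all real $z$ and $Y\in[\nu^<_k(z),\nu_k^\le(z)]$, the graph $G_k$ has an $s_k$–$t_k$ flow of value $Y$ compatible with a potential $\pi$ such that*

$$\pi_{s_k}=z,\qquad \pi_{t_k}=-z,\qquad |\pi_v|\le\max(|z|,w_1,\dots,w_k)\ \text{ for all } v.$$

*Proof.* The case $k=0$ is immediate. For $k\ge1$, put $K=2^{k-1}$ and apply the induction hypothesis with $z'=w_k-|z|$. The bound on $\pi$ follows from $|z'|\le\max(|z|,w_k)$. The potential difference is $z-z'$ on the straight arcs and $z+z'$ on the cross arcs.

Suppose $z\le0$. Then $z-z'=-w_k$ and $z+z'\le w_k$. Signed sums with $\varepsilon_k=1$ are positive, so $\nu_k^<(z)=\nu^<_{k-1}(z')$ and $\nu_k^\le(z)=\nu^\le_{k-1}(z')$. Send $Y$ through the straight arcs and $G_{k-1}$, and nothing on the cross arcs.

Suppose $z>0$. Then $z-z'>-w_k$ and $z+z'=w_k$. All $K$ signed sums with $\varepsilon_k=-1$ are negative. Reversing the first $k-1$ signs in the other sums gives

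$$\nu_k^\le(z)=2K-\nu_{k-1}^<(z'),\qquad \nu_k^<(z)=2K-\nu_{k-1}^\le(z').$$

So we may send $Y'=2K-Y$ through $G_{k-1}$. Send $K$ on each straight arc and $K-Y'$ on each cross arc. This is a compatible flow of value $Y$. □

### 5.2 Proof of Theorem 3

The existence problem is in NP. By Theorem 1 and Lemma 4, a sustainable vector in $T^N$ is a certificate, and it can be checked by linear programming.

For hardness we reduce from Partition: given positive integers $b_1,\dots,b_p$, is $\sum_k\varepsilon_kb_k=0$ for some choice of signs? Put

$$M=1+\sum_kb_k,\qquad Z=2^pM,\qquad A=20pZ^2,\qquad \eta=\frac1{10pM}.$$

**A staircase that encodes Partition.** Build two copies of $G_p$, with weights $w_k^\pm=2^{k-1}M\pm b_k$. Both sequences satisfy the condition of Section 5.1, and all weights are less than $Z$. Identify the two sources into a node $s$ and the two sinks into a node $t$. Call the other $4p$ nodes *inner*.

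Let $Y(\zeta)$ count how many of the $2^{p+1}$ numbers $Z+\sum_k\varepsilon_kw_k^\pm$ are at most $\zeta$. In increasing order, these numbers are

$$(2j-1)M-|\sigma_j|,\quad(2j-1)M+|\sigma_j|\qquad(j=1,\dots,2^p),$$

where $\sigma_j$ runs through the signed sums $\sum_k\varepsilon_kb_k$. They all lie in $(0,2Z)$.

In a yes-instance some $\sigma_j$ is zero, and

$$Y(\zeta)=1+\zeta/M\qquad\text{at }\zeta=(2j-1)M. \tag{5}$$

In a no-instance we have $1\le|\sigma_j|\le M-1$ for all $j$. The $k$-th smallest number is then at least $(k-1)M+1$, so

$$Y(\zeta)\le1+(\zeta-1)/M\qquad\text{for all }\zeta\ge0. \tag{6}$$

Apply Lemma 5 to both copies with $z=\zeta-Z$, and add $A+Z+\zeta$ to all potentials. For each $\zeta\ge0$ this gives an $s$–$t$ flow $g^\zeta$ of value $Y(\zeta)$, compatible with a potential $\pi^\zeta$ such that

$$\pi^\zeta_s=A+2\zeta,\qquad\pi_t^\zeta=A+2Z.$$

If $\zeta\le2Z$, all values of $\pi^\zeta$ lie in $[A,A+4Z]$.

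**The routing instance.** Create one link for each node. For each arc $e=(u,v)$, create a population of demand $r_e$. It may use link $u$ with access time $\max(0,-\gamma_e)$, or link $v$ with access time $\max(0,\gamma_e)$.

Let $g_e$ be the part of this population that uses $v$. An assignment is $\tau$-optimal exactly when $g$ is compatible with $\tau$. These populations put flow $R_v-\mathrm{out}_g(v)$ on link $v$, where $R_v$ is the total capacity of the arcs leaving $v$ and $\mathrm{out}_g(v)$ is the net outflow of $g$. We have $R_s=2^{p+1}$, $R_t=0$, and $R_v\le2^p$ at inner nodes.

The links are standard, with the following parameters.

| Link | Free-flow latency | Capacity |
|---|---|---|
| inner node $v$ | $A$ | $R_v+\eta$ |
| $s$ | $A$ | $A/M$ |
| $t$ | $A+2Z$ | $2^{p+1}$ |

Link $s$ also has a captive population, whose demand is the positive integer $1+A/M-R_s$. All numbers have polynomial bit length.

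By (2), when $\tau_s=A+2\zeta$ the condition $x_s\le f_s(\tau_s)$ reads

$$\mathrm{out}_g(s)\ge\varphi(\zeta):=1+\frac{A\zeta}{M(A+\zeta)}=1+\frac\zeta M-\frac{\zeta^2}{M(A+\zeta)}. \tag{7}$$

**Case 1: a partition exists.** Take $\zeta$ as in (5), and set $\tau=\pi^\zeta$ and $g=g^\zeta$. Condition (7) holds by (5). Link $t$ is in free flow and carries $Y(\zeta)\le2^{p+1}$. An inner link $v$ carries $R_v$, and

$$f_v(\tau_v)\ge f_v(A+4Z)=\frac{(R_v+\eta)A}{A+2Z}\ge R_v,$$

because $\eta A=2Z\cdot2^p$. So $\tau$ is sustainable, and Theorem 1 gives an equilibrium.

**Case 2: no partition exists.** For $\zeta\le2Z$ we have $\zeta^2/(A+\zeta)\le1/2$. So (6) gives

$$\varphi(\zeta)\ge Y(\zeta)+\frac1{2M}. \tag{8}$$

This extends to $\zeta>2Z$, where $Y$ is constant and $\varphi$ is increasing.

Suppose there is an equilibrium, with latency vector $\tau$ and arc vector $g$. Write $\tau_s=A+2\zeta$. Choose $\zeta'>\zeta$ with $Y(\zeta')=Y(\zeta)$, and let $S=\{v:\pi_v^{\zeta'}>\tau_v\}$. Then $s\in S$ and $t\notin S$.

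On an arc leaving $S$, the potential difference is strictly larger under $\pi^{\zeta'}$ than under $\tau$. Compatibility therefore gives $g_e^{\zeta'}\ge g_e$. On an arc entering $S$ it gives $g_e^{\zeta'}\le g_e$. The capacity of an inner link forces $\mathrm{out}_g(v)\ge-\eta$. Using (7),

$$Y(\zeta)=\sum_{v\in S}\mathrm{out}_{g^{\zeta'}}(v)\ge\sum_{v\in S}\mathrm{out}_g(v)\ge\varphi(\zeta)-4p\eta>\varphi(\zeta)-\frac1{2M}.$$

This contradicts (8), and proves the first statement.

**Approximation.** Let $r$ be the total demand. Add one standard link, available to every population with access time zero. Give it capacity $r$ and free-flow latency $H=2^{N+1}(A+5Z)r$, where $N$ counts the new link. The vector $(H,\dots,H)$ is sustainable, so an equilibrium exists.

In a yes-instance, the vector of Case 1, extended by $H$, is still sustainable. The best cost is then at most $(A+5Z)r$. In a no-instance, every equilibrium uses the new link, by Case 2. Some population, of demand at least one, then has cost at least $H$. □

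## 6 Route Sets That Are Not Matroids

In this section we show that the matroid assumption is needed both for agreement and for efficient computation.

Fix a route set $\mathcal C$ on a ground set $F$ that is not the set of bases of a matroid. The smallest example is one link in parallel with a path of two links. A population has *type $\mathcal C$* if its route set is the image of $\mathcal C$ under an injection of $F$ into the links.

**Theorem 4.** *The following hold with standard links and no access times.*

*(i) There is an instance with one population of type $\mathcal C$, and all other populations captive, that has equilibria but has none that is best for every population.*

*(ii) Deciding whether an equilibrium exists is strongly NP-hard for instances in which each population has type $\mathcal C$ or has at most two routes, each a single link.*

### 6.1 Making two links complementary

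We include a proof of the following known fact (cf. [13, 14]).

**Lemma 6.** *There are $B,B'\in\mathcal C$, an element $e_0\in B\setminus B'$, and distinct $e_1,e_2\in B'\setminus B$, such that every member of $\mathcal C$ inside $B\cup B'$ contains $e_0$ or contains both $e_1$ and $e_2$.*

*Proof.* Since basis exchange fails, there are $B,B'\in\mathcal C$ and $e_0\in B\setminus B'$ with $B-e_0+e\notin\mathcal C$ for all $e\in B'\setminus B$. Choose them with $|B'\setminus B|$ minimal. Any member inside $B\cup B'$ that avoids $e_0$ could replace $B'$, so it contains all of $B'\setminus B$. If $|B'\setminus B|\ge2$, we are done.

Otherwise $B'\setminus B=\{e\}$. Then $B'$ is a proper subset of $B-e_0+e$, so $|B\setminus B'|\ge2$. The only member inside $B\cup B'$ that avoids $e$ is $B$. The claim holds with $B$ and $B'$ exchanged and $e$ in the role of $e_0$. □

Put $\eta=1/(2|F|)$. A *rigid link with room $\kappa$* is a standard link, of free-flow latency $a$, with a captive population of demand $Q=2a\kappa/\eta$ and capacity $Q+\kappa$. By (2), $f(\tau)\ge Q$ implies $\tau\le a+\eta$. So its latency lies in $[a,a+\eta]$ in every equilibrium.

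A *gate* of demand $\kappa$ on links $v,v'$ is a population of type $\mathcal C$ with $e_1$ mapped to $v$ and $e_2$ mapped to $v'$. Every other element of $F$ is mapped to a new rigid link with room $\kappa$. Its free-flow latency is $35$ for $e_0$, $\eta$ for the remaining elements of $B\cup B'$, and $100$ for elements outside $B\cup B'$.

**Lemma 7.** *Suppose each new link of a gate is within $\eta$ of its free-flow latency, and $\tau_v,\tau_{v'}\ge10$. If $\tau_v+\tau_{v'}\le33$, every optimal route contains both $v$ and $v'$. If $\tau_v+\tau_{v'}\ge38$, no optimal route contains either.*

*Proof.* Route $B$ costs at most $36$, so optimal routes lie inside $B\cup B'$. Route $B'$ costs at most $\tau_v+\tau_{v'}+1$.

In the first case, optimal routes cost at most $34$. They avoid $e_0$, and Lemma 6 applies.

In the second case, consider a route inside $B\cup B'$ that contains $v$ or $v'$. It either contains both or contains $e_0$, so it costs at least $38$. □

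### 6.2 Proof of Theorem 4

A *switch of size $Q$* is a standard link with free-flow latency $10$, capacity $2Q$, and a captive population of demand $Q$. Its throughput is $40Q/(10+\tau)$. With no other traffic, it can have latency $10$ or $30$.

(i) Take two switches $v,v'$ of size $1$, and a gate of demand $2$ on them. Put all rigid links in free flow. By Lemma 7, the latencies $(\tau_v,\tau_{v'})=(10,30)$ and $(30,10)$ both give equilibria, in which the gate avoids the switches.

An equilibrium that is best for both switch populations would need $\tau_v=\tau_{v'}=10$. The whole gate would then use both switches, and each would carry flow $3$. This exceeds their capacity.

(ii) Consider a 3-SAT formula with three literals per clause and $m$ literal occurrences in all. Create a switch of size $Q=39m$ for each variable. Create a rigid link with free-flow latency $20$ and room $2$ for each clause. For an occurrence of variable $v$ in clause $v'$, create a population of demand $1$:

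- for a positive occurrence, its routes are $\{v\}$ and $\{v'\}$;
- for a negative occurrence, it is a gate on $v,v'$.

All numbers are polynomially bounded.

In any equilibrium, a switch carries at most $40m$, so its latency is $10$ or at least $29$. Call the variable true in the first case and false in the second. Clause links have latency in $[20,21]$. By direct comparison and Lemma 7, an occurrence puts its whole demand on its clause link if its literal is false, and none of it otherwise. Since clause links have room $2$, every clause is satisfied.

Conversely, take a satisfying assignment. Give the switches of true variables latency $10$, give the other switches latency $30$, and put all rigid links in free flow. Send each population along an optimal route. A false switch carries exactly $Q$, which is its throughput at latency $30$. All other links are within capacity, so this is an equilibrium. □

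## 7 Stackelberg Routing

We now let a leader route part of the traffic. Throughout this section, the links are horizontal queues and there are no access times.

### 7.1 The Non-Compliant First strategy for several populations

Let the non-compliant populations form a matroid instance. The leader controls a further flow $r_0$, and may send each part of it to any single link. On parallel links, this describes selfish drivers who each know some of the roads and a guidance system that knows them all.

A *strategy* is a vector $s\ge0$ with $\sum_ns_n=r_0$. It *induces* $(y,\tau)$ if $\tau\ge a$, $y$ is a $\tau$-optimal assignment of the non-compliant populations, and $x=s+x(y)$ satisfies (1). The cost is $\sum_nx_n\tau_n$. As in [1], a strategy is evaluated at its best induced equilibrium.

**Definition 3.** Let $(\bar y,\bar\tau)$ be a least equilibrium of the non-compliant populations alone. The *NCF strategy* $\bar s$ fills the spare capacities $f_n(\bar\tau_n)-x_n(\bar y)$ in order of increasing $\bar\tau_n$, until $r_0$ has been placed. We write $\bar x=\bar s+x(\bar y)$.

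Under the input assumptions of Theorem 2, this takes polynomial time. For one population with access to all parallel links, it is the strategy of [1].

**Theorem 5.** *In this setting, suppose some strategy $s$ induces an equilibrium $(y,\tau)$, with total flow $x$. Then NCF is well defined and induces $(\bar y,\bar\tau)$. Moreover, $\bar\tau\le\tau$, and*

$$\sum_{n:\ \bar\tau_n>\theta}\bar x_n\ \le\sum_{n:\ \tau_n>\theta}x_n\qquad\text{for every }\theta\ge0. \tag{9}$$

*Hence NCF minimizes the total cost and, at the same time, the cost of every non-compliant population.*

*Proof.* The vector $\tau$ is sustainable for the non-compliant populations alone. By Theorem 1, $\bar\tau$ exists and $\bar\tau\le\tau$. Therefore

$$x\le f(\tau)\le f(\bar\tau). \tag{10}$$

All bases of a matroid have the same size, so $\sum_nx_n(y)=\sum_nx_n(\bar y)$. By (10), the total spare capacity is at least $r_0$, and NCF is well defined. Links with $\bar\tau_n>a_n$ have no spare capacity, so $\bar x$ satisfies (1) at $\bar\tau$.

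Fix $\theta$ and let $S=\{n:\bar\tau_n\le\theta\}$. We claim that $\sum_{n\in S}x_n\le\sum_{n\in S}\bar x_n$.

If NCF fills every link of $S$, the claim follows from (10). Otherwise NCF puts all of $r_0$ on $S$. By Lemma 2(i), $\bar y$ puts flow $\sum_ir_i\,\mathrm{rk}_i(S)$ on $S$, where $\mathrm{rk}_i$ is the rank function of population $i$. No assignment puts more there, so the claim holds in this case too.

Now $\{n:\tau_n\le\theta\}\subseteq S$, and $x$ and $\bar x$ have the same total. This gives (9). Integrating (9) over $\theta$ compares the total costs, and $\bar\tau\le\tau$ compares the costs of each population. □

### 7.2 Compliant drivers with restricted access

Suppose instead that a fraction $\beta$ of each population is compliant, and that the leader must keep these drivers on routes of their own population. Induced equilibria are defined as before.

**Theorem 6.** *Fix a rational $\beta\in(0,1)$. With this restriction on the leader, it is NP-hard to decide whether some strategy induces an equilibrium, even for parallel instances with standard links, no access times, and at most three links per population.*

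*Proof.* Take a 3-SAT formula with three literals per clause, in which every literal occurs. Create the following links.

- For a literal with $k$ occurrences, create a link with free-flow latency $1$, capacity $30k-3$, and captive demand $20k-3$. By (2), its throughput is $20k-2$ at latency $2$, and is less than the captive demand at latency $3$.
- For each clause, create a link with free-flow latency $2$ and capacity $20$.
- For each variable, create a *fast* link with free-flow latency $1/2$ and capacity $(1-\beta)/\beta$.
- Create one *slow* link with free-flow latency $3$ and capacity equal to the total demand.

Each variable has a population of demand $1/\beta$, which may use its fast link and its two literal links. Each occurrence has a population of demand $10/(1-\beta)$, which may use its literal link, its clause link and the slow link. The non-compliant demand of an occurrence is thus $10$.

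Suppose the formula has a satisfying assignment. The leader sends the compliant unit of each variable to its false literal, and all compliant occurrence flow to the slow link. Non-compliant variable flow takes the fast links. Non-compliant occurrence flow takes its literal link if the literal is true, and its clause link otherwise. The link of a false literal carries $20k-2$, and we give it latency $2$. All other links are within capacity, and we put them in free flow. This is an induced equilibrium.

Conversely, consider any induced equilibrium. Each variable population exceeds the capacity of its fast link, so it puts positive flow on one of its literal links. Choose such a literal and declare it false.

The link of this literal has latency at least $2$. Otherwise all $10k$ non-compliant units of its occurrences would use it, and its capacity would be exceeded. It therefore carries at most one unit besides its captive demand. Its latency is also less than $3$, so those non-compliant drivers do not use the slow link.

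Each occurrence of a false literal thus sends at least $9$ units to its clause link. Since $27>20$, no clause has three false literals. □
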